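\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\qed}{\fbox{}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy

\title{Deterministic Polynomial Hash Functions for Lowering the Error Floor of
Invertible Bloom Lookup Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Listing in an Invertible Bloom Lookup Table (IBLT) fails when the stored keys
contain a stopping set (SS). Yugawa and Wadayama gave hash functions that
exclude SS of size 2. In this paper, we exclude much larger SS, without
randomness and without a table of hash values. Consider a fixed number
$k\ge3$ of subtables with $\ell$ cells each, where $\ell$ is a large power of
two, and keys of about $\alpha\log\ell$ bits for a fixed rational $\alpha>1$.
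If $t$ is a fixed even integer and $\alpha<kt/(2t-2)$, our hash functions have
no SS of size at most $t+1$. They are constructed in time polylogarithmic in
$\ell$ and evaluated with $O(1)$ field operations. For uniformly random
distinct keys, at any fixed load below the threshold of fully random hashing,
the listing failure probability is $O(\ell^{-(k-2)(t+2)/2})$. For infinitely
many pairs $(k,t)$, this order is optimal among all hash functions on an
interval of $\alpha$. If $\alpha<k/2$, a set-up of time $O(\ell)$ excludes all
SS up to size $\Omega(\log\ell/\log\log\ell)$, and the failure probability in
the same model is $\ell^{-\Omega(\log\ell/\log\log\ell)}$. The construction
also gives polynomially unbalanced expanders of constant degree for sets up
to that size.
\end{abstract}

\section{Introduction}

An Invertible Bloom Lookup Table (IBLT) \cite{GM} stores key-value pairs in
$k$ subtables of $\ell$ cells each, and lists them by a peeling process. A
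typical application is set reconciliation, where the listed entries are the
differences between two databases. Listing fails exactly when the stored keys
contain a stopping set (SS) \cite{Di}.

Yugawa and Wadayama \cite{YW} traced the error floor of the IBLT to SS of size
2, which contribute a term of order $\ell^{-(k-2)}$ when $\Theta(\ell)$ entries
are stored. Their {\em SS avoiding hash functions} remove these sets by cutting
a bijective image of the key into $k$ pieces. This needs neither randomness nor
tables, but it forces the key length to be $k\log\ell$ and leaves SS of size 4.
They expected that a good design could lower the floor at no cost in the
waterfall. We ask how far this idea can be taken if the hash functions must
remain deterministic and cheap.

Much is known about existence. For even $t\ge2$, put
\begin{equation}
\alpha_t\defeq\frac{kt}{2(t-1)} ,
\end{equation}
which decreases from $\alpha_2=k$ to $k/2$. A random choice followed by
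deletion places $\Omega(\ell^{\alpha_t})$ keys with no SS of size at most $t$.
This is the argument of Lefmann, Pudl\'ak and Savick\'y \cite{LPS} for sparse
parity-check matrices. They also showed that the exponent is optimal in
infinitely many cases; see \cite{NV} for further upper bounds. Special
constructions are known for particular small parameters \cite{LPS}, and some
exceed this exponent, for example for $k=3$ and $t=6$ \cite{KSW}. Matrices
without small SS are applied to IBLTs in \cite{MBYR}.

A matrix of this kind is not yet a useful hash function, since it has far more
columns than the IBLT has cells. The general derandomizations \cite{BHL,Lef}
write down the whole matrix, in time $\ell^{C}$ where $C$ grows with $t$.
Applebaum and Kachlon \cite{AK} exclude subgraphs of slowly growing size by a
randomized algorithm that takes time polynomial in $\ell$. The explicit
unbalanced expanders of \cite{GUV} need a growing number of hash functions.
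Recent IBLT variants \cite{FLOS,BKW,KPW} lower the failure probability by adding
hash functions or auxiliary structures. When keys are placed independently in
a bounded number of cells, the floor of peeling remains polynomial \cite{KPW}.

In this paper, we prove the following for fixed $k\ge3$, for $\ell$ a large
power of two, and for $\ell^{\alpha-o(1)}$ possible keys with $\alpha>1$ a fixed
rational.
\begin{itemize}
\item For fixed even $t$ and $\alpha<\alpha_t$, all SS of size at most $t+1$ are
avoided with a deterministic set-up of time $(\log\ell)^{O(1)}$ and with $O(1)$
field operations per key.
\item For $\alpha<k/2$, all SS up to size $\Omega(\log\ell/\log\log\ell)$ are
avoided with a deterministic set-up of time $O(\ell)$ and with polylogarithmic
time per key.
\item For uniformly random distinct keys, the failure probabilities are
$O(\ell^{-(k-2)(t+2)/2})$ and $\ell^{-\Omega(\log\ell/\log\log\ell)}$,
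respectively, at every fixed load below the threshold of fully random hashing.
This confirms the expectation of \cite{YW} in an asymptotic form.
\end{itemize}
To our knowledge, no earlier construction approaches $\alpha_t$ for all $k$ and
$t$ in polylogarithmic time, and none reaches the set size of the second item
in deterministic polynomial time.

Our functions are the polynomial hash functions of Wegman and Carter \cite{WC},
with carefully chosen coefficients and a few padding bits in the key. Generic
polynomials are used to avoid subgraphs in the random algebraic method
\cite{Bukh}. Finding a low-degree equation for the image of a polynomial map by
counting dimensions is also a known device; Kumar and Volk \cite{KV} use it for
rigid matrices. Here it eliminates the keys from the collision equations. As a
result, the algorithm examines $s^{O(s)}$ collision patterns instead of
$\ell^{\Theta(s)}$ sets of $s$ keys.

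The rest of the paper proceeds as follows. Section \ref{pre} fixes the model
and states the known results that we use. Section \ref{hash} constructs the
hash functions. Section \ref{bound} bounds their listing failure probability
and discusses tightness. Section \ref{examples} gives numerical examples and
an application to expanders.

\section{Preliminaries}
\label{pre}

\subsection{IBLT and Stopping Sets}

Logarithms are to base 2, and $[1,j]$ denotes $\{1,\ldots,j\}$. The table has
$k\ge3$ subtables of $\ell=2^\sigma$ cells. There are $U=2^b$ possible keys. The
hash function $h_i:\{0,1\}^b\to\{0,1\}^\sigma$ selects the cell of a key in the
$i$-th subtable. A cell holds the number of its entries and the sums of their
keys and values. The listing operation repeatedly finds a cell with count one,
outputs its entry, and deletes that entry from all subtables.

A nonempty set $S$ of keys is a {\em stopping set} if no cell receives exactly
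one key of $S$. We define the number of {\em collisions} of a set $S$ by
\[
\col(S)\defeq\sum_{i=1}^k\bigl(|S|-|h_i(S)|\bigr).
\]
Thus $S$ occupies $k|S|-\col(S)$ cells. An SS of size $j$ occupies at most
$\lfloor j/2\rfloor$ cells of each subtable, so that $j\ge2$ and
\begin{equation}\label{sscol}
\col(S)\ge k\lceil j/2\rceil .
\end{equation}

Large SS cannot be avoided by hash functions that are affine over $\F_2$, such
as the pieces of the identity map used in \cite{YW}. If $b>\sigma$, take a
nonzero vector from the kernel of the linear part of each $h_i$. These vectors
span an SS of size at most $2^k$. If $b>\lceil k/2\rceil\sigma$, two vectors
suffice, and the size is at most 4.

\subsection{Probabilistic Model}

The hash functions are fixed, and the stored keys form a uniformly random
$n$-subset of $\{0,1\}^b$. The {\em listing failure probability} $P_f$ is the
probability that this subset contains an SS. For fully random hashing, the
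waterfall occurs when the load $n/\ell$ reaches
\[
\lambda_k\defeq\sup\{\lambda:(1-e^{-\lambda x})^{k-1}<x
\mbox{ for all }x\in(0,1]\}
\]
(see \cite{GM}). For example, $\lambda_3\approx2.455$.

\subsection{Known Results}

We use the following facts.

{\em Weil bound} \cite[Theorem 5.38]{LN}. If $K$ is a finite field of
characteristic 2, $\chi$ is a nontrivial additive character, and $f\in K[Y]$ has
odd degree $s$, then $|\sum_{y\in K}\chi(f(y))|\le(s-1)|K|^{1/2}$.

{\em Blakley--Roy inequality} \cite{BR}. A multigraph with $w$ vertices and
average degree $\theta$ has at least $w\theta^r$ walks of length $r$.

{\em McDiarmid's inequality} \cite{McD}. Suppose that a function of $n$
independent variables changes by at most $\Lambda$ when one variable changes.
Then it exceeds its mean by $x$ with probability at most
$\exp(-2x^2/(n\Lambda^2))$.

{\em Sparse parity-check bound} \cite{LPS}. Fix $k$ and a power of two $u\ge4$.
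If a binary matrix has $m$ rows, its columns have weight at most $k$, and any
$u$ columns are linearly independent over $\F_2$, then it has
$O(m^{\lceil ku/(u-1)\rceil/2})$ columns.

\section{SS Avoiding Polynomial Hash Functions}
\label{hash}

In this section, we construct hash functions under which every small set has
few collisions. Fix rationals $\beta>\alpha>1$, and write $\alpha=c/d$ in lowest
terms. Put $\beta'=(\alpha+\beta)/2$. Let $L\ge2$ be any integer constant
large enough that
\begin{equation}\label{Lchoice}
\beta(j-1)\ge\beta'j\quad\mbox{for all }j>L .
\end{equation}
Implied constants may depend on $k,\alpha,\beta,L$. They do not depend on
$\sigma$ or on the odd integer $s\ge3$, which is the largest set size to be
controlled. We assume throughout that
\begin{equation}\label{range}
s\log s\le\kappa\sigma ,
\end{equation}
where $\kappa=\kappa(k,\alpha,\beta,L)>0$ is sufficiently small.

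Let $\nu=\lfloor\sigma/d\rfloor$, $q=2^\nu$ and $K=\F_{q^c}$. Then
$q^d=\Theta(\ell)$, $|K|=\Theta(\ell^\alpha)$ and $d\nu\le\sigma\le c\nu$. These
fields can be constructed deterministically in time $\sigma^{O(1)}$
\cite{Shoup}. After fixing bases, an element $y\in K$ is a string of $c$
coordinates in $\F_q$, each of $\nu$ bits. Let $\pi(y)$ be its first $d$
coordinates and $\bar\pi(y)$ its first $\sigma$ bits. Note that $\pi$ is
$\F_q$-linear and that $\bar\pi(y)$ determines $\pi(y)$. We use the polynomials
\[
f_i(Y)=\sum_{r=0}^{s}a_{i,r}Y^r\in K[Y],\quad i\in[1,k].
\]
Their coefficients form a vector $a\in\F_q^N$, where $N=kc(s+1)$.

\subsection{Elimination of Keys}

A {\em pattern} $\Pi$ on $j$ points is a list of $k$ partitions
$\Pi_1,\ldots,\Pi_k$ of $[1,j]$. There are at most $j^{kj}$ such patterns. Put
$e(\Pi)\defeq\sum_i(j-|\Pi_i|)$, where $|\Pi_i|$ is the number of blocks. A
tuple $y=(y_1,\ldots,y_j)$ of {\em distinct} elements of $K$ {\em realizes}
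$\Pi$ under $a$ if
\begin{equation}\label{realize}
\pi(f_i(y_u))=\pi(f_i(y_v))
\end{equation}
whenever $u$ and $v$ lie in the same block of $\Pi_i$.

This is a system of $d\,e(\Pi)$ equations over $\F_q$ in the $cj$ coordinates of
$y$. For a set $Z$ of these coordinates, let $y_Z$ be the corresponding
subvector. The next lemma eliminates the coordinates outside $Z$. The degree of
the resulting equation is only polynomial in $s$, which is what keeps the
running time small.

\begin{lemma}[Elimination of keys]\label{elim}
Fix $\varepsilon\in(0,1)$. Let $\Pi$ be a pattern on $j\le s$ points with
$E\defeq d\,e(\Pi)\ge1$. Suppose that $|Z|\le cL$ and
\[
g\defeq cj-|Z|\le(1-\varepsilon)E .
\]
With $s^{O(s)}$ operations in $\F_q$, one can compute a nonzero polynomial $P$
over $\F_q$, of degree $s^{O(1)}$, such that $P(a,y_Z)=0$ whenever $y$ realizes
$\Pi$ under $a$. The implied constants may also depend on $\varepsilon$.
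\end{lemma}
(Proof)
We first parametrize the vectors $a$ under which $y$ realizes $\Pi$. With
$w_{i,u}=f_i(y_u)$, Lagrange interpolation gives
\begin{equation}\label{lagrange}
f_i(Y)=\sum_{u}w_{i,u}\prod_{v\ne u}\frac{Y-y_v}{y_u-y_v}
+Q_i(Y)\prod_u(Y-y_u),
\end{equation}
where $\deg Q_i\le s-j$. The values $w_{i,u}$ and the coefficients of the $Q_i$
have $N$ coordinates in total. Condition (\ref{realize}) imposes on them $E$
independent linear equations, which do not involve $y$. Hence they are fixed
linear functions of a vector $z\in\F_q^{N-E}$. Here $E\le dk(j-1)<N$.

To clear the denominators, we use the norm
\[
\rho(y)=\prod_{r=0}^{c-1}\prod_{u<v}(y_u-y_v)^{q^r}.
\]
It is a nonzero element of $\F_q$, because the $y_u$ are distinct. Each of its
$c\binom j2$ factors is an $\F_q$-linear function of $y$, and multiplication in
$K$ is $\F_q$-bilinear. Multiplying (\ref{lagrange}) by $\rho(y)$ therefore
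yields
\begin{equation}\label{param}
\rho(y)\,a=\Phi(y,z).
\end{equation}
Here $\Phi$ is a vector of $N$ polynomials over $\F_q$ determined by $\Pi$. Each
is a linear form in $z$, and its degree in the coordinates of $y$ is at most
$c\binom j2+j\le\delta\defeq cs^2$.

Let $D$ be the least integer with $D^\varepsilon>2^{cL+1}\delta N$, and put
$R=\delta D+1$. Both are $s^{O(1)}$. Consider the polynomials $P(a,y_Z)$ that
are homogeneous of degree $D$ in $a$ and have degree less than $R$ in each
variable of $y_Z$. They form a space of dimension
\[
d_1=\binom{D+N-1}{N-1}R^{|Z|}.
\]
The substitution $P\mapsto P(\Phi(y,z),y_Z)$ is linear. Every polynomial in its
image is homogeneous of degree $D$ in $z$. It has degree less than $2R$ in each
variable of $y_Z$, and less than $R$ in each other coordinate of $y$. So the
image has dimension at most
\[
d_2=\binom{D+N-E-1}{N-E-1}(2R)^{|Z|}R^{g}.
\]
The ratio of the two binomial coefficients is
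$\prod_{i=N-E}^{N-1}(D+i)/i\ge(D/N)^E$. Since $R\le2\delta D$, the choice of $D$
gives $D/N>2^{cL}R^{1-\varepsilon}$. Consequently
\[
\frac{d_1}{d_2}\ge\frac{(D/N)^E}{2^{|Z|}R^g}>1,
\]
and some nonzero $P$ is mapped to zero. If $y$ realizes $\Pi$ under $a$, then
(\ref{param}) and homogeneity give
\[
\rho(y)^DP(a,y_Z)=P(\Phi(y,z),y_Z)=0,
\]
so $P(a,y_Z)=0$.

All polynomials above have $O(s)$ variables and degree $s^{O(1)}$, and thus
$s^{O(s)}$ coefficients. We can write down the matrix of the substitution and
find $P$ by Gaussian elimination in $s^{O(s)}$ operations. \hfill\qed

\subsection{Hash Functions and their Construction}

The construction has three steps.

{\em Step 1: equations.} For every pattern $\Pi$ on $j\in[2,s]$ points with
$E=d\,e(\Pi)\ge1$, apply Lemma \ref{elim} in each of the following cases that
holds.
\begin{itemize}
\item[(A)] If $j>L$ and $e(\Pi)\ge\beta(j-1)$, take $Z=\emptyset$.
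\item[(B)] If $j\le L$ and $e(\Pi)\ge\beta(j-1)$, take for $Z$ the $c$
coordinates of $y_1$.
\item[(C)] If $j\le L$, take every $Z$ of size $\max(0,cj-E+1)$.
\end{itemize}
In case (A), (\ref{Lchoice}) gives $g=cj\le(\alpha/\beta')E$. In cases (B) and
(C), we have $g<E\le dkL$. So the lemma applies with
$\varepsilon=\min(1-\alpha/\beta',1/(dkL))$. Case (C) is needed only in Section
\ref{bound}.

{\em Step 2: coefficients.} Regard each $P$ from Step 1 as a polynomial in $y_Z$
over $\F_q[a]$, and put one of its nonzero coefficients on a list. Add to the
list the first coordinate of $a_{i,s}$, for each $i$. The degrees on the list
sum to $s^{O(s)}$, which is less than $q$ by (\ref{range}).

Now fix the coordinates of $a$ one at a time, keeping every listed polynomial
nonzero. At each stage a polynomial rules out at most as many values as its
degree, so a suitable value is found in $s^{O(s)}$ trials. For the resulting
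$a$, every $P(a,\cdot)$ is a nonzero polynomial in $y_Z$, and every $f_i$ has
degree exactly $s$.

{\em Step 3: padding.} Let $B$ be the product of the polynomials $P(a,\cdot)$ of
case (B). There are $O(1)$ factors, so $B$ is a nonzero polynomial of degree
$s^{O(1)}$ in $c$ variables. We regard it as a function on $K$. Let $\tau\ge0$
be the least integer with $2^\tau>\deg B$, and put $b=c(\nu-\tau)$.

Write a key $x\in\{0,1\}^b$ into the last $\nu-\tau$ bits of each of the $c$
coordinates. Fill the other $c\tau$ bits with the lexicographically first
string that makes $B$ nonzero. Such a string exists, because a nonzero
polynomial of degree less than $2^\tau$ cannot vanish on a product of $c$ sets
of size $2^\tau$. This defines an injection $\phi:\{0,1\}^b\to K$. The hash
functions are
\begin{equation}\label{hdef}
h_i(x)\defeq\bar\pi\bigl(f_i(\phi(x))\bigr),\quad i\in[1,k].
\end{equation}
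The padding plays the role of the deletion step in the probabilistic argument.

\begin{theorem}[Hash functions with few collisions]\label{main}
Fix $k\ge3$ and rationals $\beta>\alpha>1$. For every $\sigma$ and every odd
$s\ge3$ satisfying (\ref{range}), the hash functions (\ref{hdef}) have key
length $b=\alpha\sigma-O(\log s)$ and satisfy
\begin{equation}\label{few}
\col(S)<\beta(|S|-1)\quad\mbox{whenever }2\le|S|\le s .
\end{equation}
They are constructed deterministically in time $s^{O(s)}\sigma^{O(1)}$, which is
$O(\ell)$. They are described by $s^{O(1)}$ elements of $\F_q$ and evaluated with
$s^{O(1)}$ operations in $\F_q$.
\end{theorem}
(Proof)
Suppose that $S=\{x_1,\ldots,x_j\}$ violates (\ref{few}). Let $\Pi_i$ group the
indices $u$ according to the value of $h_i(x_u)$. Then
$e(\Pi)=\col(S)\ge\beta(j-1)$, and $(\phi(x_1),\ldots,\phi(x_j))$ realizes $\Pi$.
If $j>L$, the polynomial of case (A) vanishes at $a$, contrary to Step 2. If
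$j\le L$, the polynomial of case (B) gives $B(\phi(x_1))=0$, contrary to Step 3.

The key length follows from $\tau=O(\log s)$. Steps 1 and 2 handle $s^{O(s)}$
polynomials with $s^{O(s)}$ operations each, and the resulting time is $O(\ell)$
for small $\kappa$. Only the field representation, $a$ and $B$ are kept
afterwards. Hashing a key takes at most $2^{c\tau}=s^{O(1)}$ evaluations of $B$
and one evaluation of each $f_i$. \hfill\qed

\begin{corollary}[Avoided stopping sets]\label{avoid}
Fix $k\ge3$ and a rational $\alpha>1$, and let $\sigma$ be large.
\begin{itemize}
\item[(i)] Let $t\ge2$ be a fixed even integer with $\alpha<\alpha_t$. For
$\beta=\alpha_t$ and any odd constant $s>t$, there is no SS of size at most
$t+1$. The key length is $\alpha\sigma-O(1)$, the set-up time is
$\sigma^{O(1)}$, and hashing takes $O(1)$ field operations.
\item[(ii)] Let $\alpha<k/2$. For $\beta=k/2$, there is no SS of size at most $s$.
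We may take $s=\Theta(\sigma/\log\sigma)$ with set-up time $O(\ell)$, or
$s=\Theta(\log\sigma/\log\log\sigma)$ with set-up time $\sigma^{O(1)}$.
\end{itemize}
\end{corollary}
(Proof)
By (\ref{sscol}) and (\ref{few}), it suffices to check that
$\beta(j-1)\le k\lceil j/2\rceil$ for the sizes $j\ge2$ in question. This is
clear in (ii). In (i), it holds for even $j\le t$ because
$\alpha_t\le\alpha_j$. Passing from an even $j$ to $j+1$ adds $\beta\le k$ to
the left side and $k$ to the right side. \hfill\qed

\section{Bounds on Listing Failure Probability}
\label{bound}

The absence of small SS does not by itself make $P_f$ small, since structured
hash functions might create many larger SS. In this section, we show that this
does not happen for (\ref{hdef}). We put
\[
\zeta\defeq\frac1{9d}
\]
and assume that $s\ge L\ge9d$ and that $\sigma$ is large. By (\ref{range}), every
factor $s^{O(1)}$ is $\ell^{o(1)}$. Note also that $|K|=s^{O(1)}U$.

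\subsection{Enumeration of Small Sets}

\begin{lemma}[Number of sets with many collisions]\label{count}
For $1\le j\le L$ and $e\ge0$, at most $s^{O(1)}U^j\ell^{-e}$ sets $S$ of $j$ keys
have $\col(S)\ge e$.
\end{lemma}
(Proof)
There are $O(1)$ patterns on $j$ points, and $q^d=\Theta(\ell)$. It is therefore
enough to show that the set $X\subseteq\F_q^{cj}$ of realizations of a pattern
$\Pi$ has size at most $s^{O(1)}q^{cj-E}$, where $E=d\,e(\Pi)$. This is trivial
if $E=0$. If $E>cj$, case (C) with $Z=\emptyset$ shows that $X$ is empty.

Otherwise, for every set $Z$ of $cj-E+1$ coordinates, case (C) gives a nonzero
polynomial in $y_Z$ that vanishes on $X$. Let $D'=s^{O(1)}$ exceed all their
degrees, and fix a monomial order. Every function $X\to\F_q$ is a polynomial.
Reduce it modulo these polynomials and modulo $v^q-v$ for each variable $v$.
Each remaining monomial has all exponents below $q$. Moreover, at most $cj-E$ of
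its exponents are $D'$ or more, since otherwise one of the leading monomials
would divide it. Such monomials span a space of functions of dimension $|X|$.
Hence $|X|\le(2D')^{cj}q^{cj-E}$. \hfill\qed

Let $p(v)$ be the probability that a uniformly random key occupies the cell $v$.
For a set $W$ of cells, let $p_2(W)$ be the probability that it occupies at least
two cells of $W$.

\begin{lemma}[Distribution of hash values]\label{dist}
For every cell $v$ and every set $W$ of cells,
\begin{align}
p(v)&\le s^{O(1)}/\ell,\label{pmax}\\
\textstyle\sum_{v'}|p(v')-1/\ell|&\le\ell^{-2\zeta},\label{unif}\\
p_2(W)&\le s^{O(1)}(|W|/\ell)^{1+\zeta}.\label{mix}
\end{align}
\end{lemma}
(Proof)
A fiber of $\bar\pi$ has $|K|/\ell$ elements, and $f_i$ takes each value at most
$s$ times. This gives (\ref{pmax}).

For (\ref{unif}), let $V\subseteq K$ be the $\F_2$-subspace of elements with zero
padding, so that $|V|=U$. Fix a nontrivial additive character $\chi$ of $K$. A
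nontrivial character of $\{0,1\}^\sigma$, composed with $\bar\pi$, has the form
$y\mapsto\chi(\gamma y)$ with $\gamma\ne0$. The indicator of $V$ is an average of
characters $y\mapsto\chi(\gamma'y)$, and $\gamma f_i(Y)+\gamma'Y$ has odd degree
$s$. By the Weil bound,
\[
\Bigl|\frac1U\sum_{y\in V}\chi(\gamma f_i(y))\Bigr|
\le\frac{s|K|^{1/2}}U=\ell^{-\alpha/2+o(1)}.
\]
Let $y$ be uniform on $V$. By Parseval's identity and the Cauchy--Schwarz
inequality, the distribution of $\bar\pi(f_i(y))$ is within $L^1$ distance
$\ell^{-(\alpha-1)/2+o(1)}$ of uniform. A key receives nonzero padding only if
its zero-padded form is a root of $B$. There are at most
$q^{c-1}\deg B\le U\ell^{-1/d+o(1)}$ such keys. Since $\alpha-1\ge1/d$, the sum in
(\ref{unif}) is at most $\ell^{-1/(2d)+o(1)}\le\ell^{-2\zeta}$.

For (\ref{mix}), it suffices to treat one pair of subtables. Their cells are the
vertices of a bipartite multigraph with one edge for each key. Let $A$ be its
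adjacency matrix, and put $\Delta=U/\ell$ and $r=3d$. Then $\Delta^r\ge\ell^2$.
We claim that
\begin{equation}\label{theta}
\sum_{u,v}\bigl((A^r)_{uv}\bigr)^3\le s^{O(1)}\Delta^{3r}/\ell .
\end{equation}
The left side counts triples of walks of length $r$ with common endpoints. The
union of a triple is a connected subgraph with $j\le3r\le L$ edges. If its cycle
space has dimension $\mu$, it has $j+1-\mu$ vertices, so its keys have at least
$j-1+\mu$ collisions. By Lemma \ref{count}, there are at most
$s^{O(1)}\Delta^j\ell^{1-\mu}$ such subgraphs, and each carries $O(1)$ triples.
This settles the case $\mu\ge2$.

Let $\mu\le1$, and call an edge {\em private} if the triple traverses it exactly
once. If two of the walks had private edges, their sums modulo 2 with the third
walk would be independent elements of the cycle space. Hence there are at most
$r$ private edges, and $j\le2r$. These triples contribute at most
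$s^{O(1)}\Delta^{2r}\ell\le s^{O(1)}\Delta^{3r}/\ell$, which proves
(\ref{theta}).

Now suppose that $w\ge1$ vertices induce a subgraph of average degree $\theta$.
By the Blakley--Roy inequality and convexity, the left side of (\ref{theta}) is
at least $(w\theta^r)^3/w^4=\theta^{3r}/w$. Therefore
$\theta\le s^{O(1)}\Delta(w/\ell)^\zeta$. The subgraph contains a fraction
$w\theta/(2U)$ of the keys, and (\ref{mix}) follows. \hfill\qed

\subsection{Large and Medium Stopping Sets}

Fix $0<\lambda<\lambda'<\lambda_k$, and let $n\le\lambda\ell$. From now on,
implied constants may also depend on $\lambda$ and $\lambda'$. Draw
$n'=\lfloor\lambda'\ell\rfloor$ keys independently and uniformly, and let
${\cal S}$ be the set of keys drawn. The expected number of repetitions is at
most $n'^2/U=o(\ell)$, so $|{\cal S}|\ge n$ with probability at least $1/2$.
Given its size, ${\cal S}$ is uniform. It follows that
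\begin{equation}\label{iid}
P_f\le2\Pr[{\cal S}\mbox{ contains an SS}].
\end{equation}
A given set of $j$ keys lies in ${\cal S}$ with probability at most $(n'/U)^j$.

We call two keys, or two draws, {\em adjacent} if they share a cell. Distances
and connectedness refer to this relation. Large SS are handled by the usual
density evolution argument \cite{RU}, run for a growing number of rounds.

\begin{lemma}[Large stopping sets]\label{large}
The probability that ${\cal S}$ contains an SS with more than $\ell^{1-\zeta/2}$
keys is $2^{-\Omega(\sigma^2)}$.
\end{lemma}
(Proof)
Insert all $n'$ draws as separate entries. In one round, delete every entry that
is alone in one of its cells. Let $X$ be the number of entries left after
$T=2\lceil\log\sigma\rceil$ rounds. No entry whose key belongs to an SS in
${\cal S}$ is ever deleted, so it suffices to bound $X$. Whether an entry is left
depends only on its {\em ball}, which consists of the draws within distance $T$
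of it.

Let $G$ be the event that every cell count is at most $M=\sigma^C$, where $C\ge2$
is a large constant. By (\ref{pmax}) and the Chernoff bound, $G$ fails with
probability at most $k\ell2^{-M}=2^{-\Omega(\sigma^2)}$. On $G$, every ball has
at most $\Gamma\defeq(kM)^{T+1}=\ell^{o(1)}$ draws.

{\em Expectation.} Call a cell $v$ {\em atypical} if
$|\ell p(v)-1|>\ell^{-\zeta}$. Such a cell satisfies
$p(v)\le2\ell^\zeta|p(v)-1/\ell|$. By (\ref{unif}), a draw occupies an atypical
cell with probability at most $2\ell^{-\zeta}$. On $G$, each draw lies in at most
$\Gamma$ balls. By symmetry, the ball of the first draw therefore meets an
atypical cell with probability at most $\ell^{-\zeta+o(1)}$.

Explore this ball breadth first. To process a cell $v$, reveal which unexplored
draws occupy $v$, and then reveal their other cells, one draw at a time. Abort on
finding an atypical cell, more than $\Gamma$ draws, or a cell that was seen
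before. The set $W$ of cells seen has size $\ell^{o(1)}$ throughout, so
$p_2(W)\le\ell^{-1-\zeta+o(1)}$ by (\ref{mix}).

The unexplored draws are independent. Each is conditioned only on avoiding the
processed cells, an event of probability at least $1-\ell^{-1+o(1)}$. A uniform
key occupies $v$ and avoids those cells with probability between $p(v)-p_2(W)$
and $p(v)$. So each unexplored draw occupies $v$ with probability
$(1\pm\ell^{-\zeta+o(1)})/\ell$. The number that do so is binomial, and is within
total variation distance $\ell^{-\zeta+o(1)}$ of a Poisson variable of mean
$\lambda'$. Each of these draws has a second cell in $W$ with probability
$O(\ell p_2(W))\le\ell^{-\zeta+o(1)}$.

There are $\ell^{o(1)}$ steps. Hence, except with probability
$\ell^{-\zeta+o(1)}$, the ball can be coupled with the tree in which every cell
has an independent Poisson number of further entries, of mean $\lambda'$. Put
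\[
x_0=1,\quad x_{i+1}=(1-e^{-\lambda'x_i})^{k-1}.
\]
The root of this tree survives $T$ rounds with probability
$(1-e^{-\lambda'x_{T-1}})^k\le x_T$. Since $\lambda'<\lambda_k$, we have
$x_i\to0$. Since $k\ge3$, we also have $x_{i+1}\le(\lambda'x_i)^2$. Thus
$x_T=2^{-\Omega(2^T)}=2^{-\Omega(\sigma^2)}$, and
${\rm E}[X]\le\ell^{1-\zeta+o(1)}$.

{\em Concentration.} If two outcomes in $G$ differ in $i$ draws, their values of
$X$ differ by at most $2\Gamma i$. With $d_H$ the Hamming distance, define
\[
\tilde X(\omega)=\min\Bigl(n',\ \min_{\omega'\in G}
\{X(\omega')+2\Gamma d_H(\omega,\omega')\}\Bigr).
\]
This function equals $X$ on $G$, has mean at most ${\rm E}[X]+o(1)$, and changes
by at most $2\Gamma$ when one draw changes. By McDiarmid's inequality, it exceeds
$\ell^{1-\zeta/2}$ with probability at most $\exp(-\ell^{1-\zeta-o(1)})$. Adding
the probability that $G$ fails completes the proof. \hfill\qed

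\begin{lemma}[Medium stopping sets]\label{medium}
For $2\le j\le\ell^{1-\zeta/2}$, the expected number of connected SS of size $j$
in ${\cal S}$ is at most $\ell^{1-\zeta^2j/40}$.
\end{lemma}
(Proof)
We first arrange any connected SS $S$ of size $j$ into a bounded number of
batches. Put $H=32/\zeta^2$, which is an integer. Choose a maximal set of
{\em seeds} in $S$ at pairwise distance more than $2H$, with distances measured
within $S$. The neighborhoods of radius $H$ of the seeds are disjoint, and each
has at least $\min(j,H)$ keys. So there are at most $1+j/H$ seeds.

Divide $S$ into $2H+1$ layers by the distance to the nearest seed. Split every
layer into $4k$ batches, assigning its keys independently and uniformly. Order
all batches by layer, and then by their index within the layer. An incidence
between a key and one of its cells is {\em old} if a key of an earlier batch
occupies that cell.

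Consider a cell with $u\ge2$ keys of $S$. Each of these keys falls into the same
batch as the earliest of the other $u-1$ with probability at most $1/(4k)$.
Hence, in expectation, at most $1+u/(4k)$ incidences of the cell are not old. The
set $S$ has $kj$ incidences and at most $kj/2$ cells. So some assignment has at
least $kj/2-j/4$ old incidences. Fix such an assignment.

Call a key {\em free}, {\em single} or {\em double} if it has zero, one, or at
least two old incidences. Only seeds can be free. If there are $j_2$ double
keys, then $j+(k-1)j_2\ge kj/2-j/4$. For $k\ge3$, this gives $j_2\ge j/8$.

We now count such arrangements, giving each key the weight $n'/U$. Divide each
batch into three groups by type. There are $O(1)$ groups, and so $2^{O(j)}$
choices of their sizes. Choose the batches in order. The earlier batches occupy
at most $kj$ cells. By (\ref{pmax}) and (\ref{mix}), the candidates for a free, a
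single and a double key have total weight at most
\[
n',\qquad s^{O(1)}j,\qquad s^{O(1)}j\,(j/\ell)^\zeta,
\]
respectively. A group of $i$ keys is unordered, which gives a factor $1/i!$. This
absorbs the powers of $j$, because $j^i/i!\le\exp(j)$. Since
$j/\ell\le\ell^{-\zeta/2}$, the expectation is at most
\[
s^{O(j)}\,\ell^{1+j/H}\,\ell^{-\zeta^2j/16}=s^{O(j)}\ell^{1-\zeta^2j/32}.
\]
The claim follows from $s^{O(1)}=\ell^{o(1)}$. \hfill\qed

\subsection{Error Floor and its Tightness}

\begin{theorem}[Upper bound on the error floor]\label{floor}
Fix $k\ge3$ and a rational $\alpha>1$. For the hash functions (\ref{hdef}), the
following bounds hold as $\ell=2^\sigma\to\infty$, for every fixed
$\lambda<\lambda_k$ and for $n\le\lambda\ell$ uniformly random distinct keys.
\begin{itemize}
\item[(i)] Let $t\ge2$ be a fixed even integer with $\alpha<\alpha_t$. If
$\beta=\alpha_t$ and $s=L$ is a sufficiently large odd constant, then
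\[
P_f=O\bigl(\ell^{-(k-2)(t+2)/2}\bigr).
\]
\item[(ii)] Let $\alpha<k/2$. If $\beta=k/2$, $L$ is a sufficiently large
constant, and $s\ge L$ satisfies (\ref{range}), then
$P_f\le\ell^{-\Omega(s)}$. In particular, the largest such $s$ gives
\[
P_f\le\ell^{-\Omega(\log\ell/\log\log\ell)}.
\]
\end{itemize}
The hash functions do not depend on $\lambda$.
\end{theorem}
(Proof)
Every connected component of an SS is an SS, so we need only consider connected
ones in (\ref{iid}). By Lemmas \ref{large} and \ref{medium}, those of size greater
than $s$ occur with probability at most
\begin{equation}\label{tail}
O(\ell^{1-\zeta^2s/40})+2^{-\Omega(\sigma^2)}.
\end{equation}
In (ii), there are no others by Corollary \ref{avoid}, and (\ref{tail}) is
$\ell^{-\Omega(s)}$ once $L\ge80/\zeta^2$.

In (i), choose $s=L>t$ so large that $\zeta^2s/40-1\ge(k-2)(t+2)/2$. Corollary
\ref{avoid} excludes the sizes up to $t+1$. For $t+2\le j\le L$, Lemma
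\ref{count} and (\ref{sscol}) bound the expected number of SS of size $j$ by
\[
O(U^j\ell^{-kj/2})\,(n'/U)^j=O(\ell^{-(k-2)j/2}).
\]
Summing over $j$ and adding (\ref{tail}) proves the claim. \hfill\qed

The next theorem is obtained from the sparse parity-check bound of \cite{LPS} by
a standard sampling argument. It applies to all hash functions, whatever their
complexity.

\begin{theorem}[Lower bound on the error floor]\label{lower}
Fix $k$ and a power of two $u\ge4$ such that $u-1$ divides $k$. There is a
constant $C$ with the following property. If $b\ge\alpha_u\sigma+C$, then any $k$
hash functions have an SS of size at most $u$. If moreover $n=\Theta(\ell)$, then
$P_f=\Omega(\ell^{-(k-2)u/2})$.
\end{theorem}
(Proof)
Represent each key by the indicator vector of its cells in $\F_2^{k\ell}$. A
nonempty set of keys whose vectors sum to zero is an SS. Since $2\alpha_u$ is an
integer, there is an even $U_0=\Theta(\ell^{\alpha_u})$ such that any $U_0/2$ keys
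contain an SS of size at most $u$. Choose $C$ so that $U\ge U_0$.

Generate the stored keys by first choosing a random $U_0$-set, and then a random
$n$-subset of it. The $U_0$-set contains $J=\lfloor U_0/(2u)\rfloor$ disjoint SS
of size at most $u$, found greedily. Enlarge them within the $U_0$-set to
disjoint sets of size exactly $u$. Each is stored with the same probability
$p=\Theta((n/U_0)^u)$, and any two are stored together with probability at most
$p^2$. We have
\[
Jp=\Theta(\ell^{u-(u-1)\alpha_u})=\Theta(\ell^{-(k-2)u/2})=o(1).
\]
Inclusion-exclusion gives $P_f\ge Jp-(Jp)^2/2$, as required. \hfill\qed

For such $k$ and $u$, both of our guarantees are therefore tight. In Corollary
\ref{avoid}(i) with $t=u$, the limit $\alpha_u$ cannot be raised. In Theorem
\ref{floor}(i) with $t=u-2$, the failure probability is optimal up to a constant
factor whenever $\alpha_u<\alpha<\alpha_{u-2}$ and $n=\Theta(\ell)$.

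\section{Examples and an Application}
\label{examples}

\subsection{Numerical Examples}

Table \ref{tbl} evaluates Theorem \ref{floor}(i). For $k=3$, conventional hashing
has a floor of order $\ell^{-1}$, and the bijective hashing of \cite{YW} has
$P_f=\Omega(\ell^{-2})$ by Theorem \ref{lower}. Our hash functions give
$O(\ell^{-3})$ for $\alpha<2$, and a floor below every power of $\ell$ for
$\alpha<3/2$. For $k=7$ and $4<\alpha<21/5$, they lower the conventional floor
$\ell^{-5}$ to $\Theta(\ell^{-20})$, and no hash functions achieve a smaller
order.

\begin{table}[t]
\caption{Limit $\alpha_t$ on $\alpha$, and exponent $x$ in $P_f=O(\ell^{-x})$}
\label{tbl}
\centering
\begin{tabular}{c|cc|cc|cc}\hline\hline
 &\multicolumn{2}{c|}{$k=3$}&\multicolumn{2}{c|}{$k=4$}
 &\multicolumn{2}{c}{$k=7$}\\
$t$&$\alpha_t$&$x$&$\alpha_t$&$x$&$\alpha_t$&$x$\\ \hline
2&3&2&4&4&7&10\\
4&2&3&8/3&6&14/3&15\\
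6&9/5&4&12/5&8&21/5&20\\
8&12/7&5&16/7&10&4&25\\ \hline
\end{tabular}
\end{table}

\subsection{Unbalanced Expanders}

Joining each key to its cells gives a bipartite graph of left degree $k$, and
(\ref{few}) says that small sets expand in this graph. Applebaum and Kachlon
\cite{AK} showed how to sample polynomially unbalanced expanders of constant
degree with error probability $\ell^{-\omega(1)}$. We follow their plan of
treating small and large sets separately, and obtain a quasi-polynomially small
error probability.

\begin{corollary}[Expanders of constant degree]
Fix $k\ge3$ and rationals $\beta>\alpha>1$, and let $\ell$ be a large power of
four. Consider bipartite graphs with $\lfloor\ell^\alpha\rfloor$ left vertices of
degree $k$ and with $k\ell$ right vertices.
\begin{itemize}
\item[(i)] In deterministic time $O(\ell)$, one can compute a description of such
a graph in which every left set $S$ of size up to
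$\Omega(\log\ell/\log\log\ell)$ has at least $(k-\beta)|S|$ neighbors. The
neighbors of a left vertex are then computable in time $(\log\ell)^{O(1)}$.
\item[(ii)] In time polynomial in $\ell$, one can sample such a graph so that,
except with probability $\ell^{-\Omega(\log\ell/\log\log\ell)}$, every left set $S$
of size at most $\ell^{(\beta-\alpha)/(4\beta)}$ has at least $(k-2\beta)|S|$
neighbors.
\end{itemize}
\end{corollary}
(Proof)
For (i), apply Theorem \ref{main} with $(\alpha+\beta)/2$ in place of $\alpha$,
and discard the surplus keys.

For (ii), apply (i) with $(\sqrt\ell,2\alpha,2\beta)$ in place of
$(\ell,\alpha,\beta)$, and append $\sigma/2$ independent random bits to every hash
value. Appending bits creates no collisions, so all sets of size at most some
$s=\Theta(\sigma/\log\sigma)$ expand as required. For a set of size $j$ with
$s<j\le\ell^{(\beta-\alpha)/(4\beta)}$, reveal its $kj$ random strings in turn.
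Each repeats an earlier string of the same subtable with probability at most
$j/\sqrt\ell$. So the probability that some set of size $j$ has more than
$2\beta j$ collisions is at most
\[
\ell^{\alpha j}2^{kj}(j/\sqrt\ell)^{2\beta j}
\le\bigl(2^k\ell^{-(\beta-\alpha)/2}\bigr)^j .
\]
The sum over $j>s$ is $\ell^{-\Omega(s)}$. \hfill\qed

\section{Conclusion}

In this paper, we constructed deterministic polynomial hash functions that avoid
SS of any fixed size, for key lengths arbitrarily close in exponent to the
probabilistic bound. For random distinct keys, they lower the error floor at
every fixed load below the threshold of fully random hashing. When $\alpha<k/2$,
the floor falls below every power of $\ell$, although $k$ stays fixed.

These results are asymptotic. The constants in Lemma \ref{elim} are large, and we
claim no gain at the table sizes simulated in \cite{YW}. Optimality is proved
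only for the parameters of Theorem \ref{lower}. For $\alpha<k/2$, random tables
avoid SS up to size $\ell^{\Omega(1)}$. Our algorithm enumerates all collision
patterns, so reaching that size in deterministic polynomial time would need a
further idea.

\begin{thebibliography}{99}
\bibitem{GM} M. Goodrich and M. Mitzenmacher, ``Invertible Bloom lookup tables,''
{\it Proc. 49th Allerton Conference}, pp. 792-799, 2011.

\bibitem{Di} C. Di, D. Proietti, I. E. Telatar, T. Richardson and R. Urbanke,
``Finite-length analysis of low-density parity-check codes on the binary erasure
channel,'' {\it IEEE Trans. Inf. Theory}, vol. 48, pp. 1570-1579, 2002.

\bibitem{YW} D. Yugawa and T. Wadayama, ``Finite length analysis on listing
failure probability of invertible Bloom lookup tables,'' arXiv:1301.7503, 2013.

\bibitem{LPS} H. Lefmann, P. Pudl\'ak and P. Savick\'y, ``On sparse parity check
matrices,'' {\it Designs, Codes and Cryptography}, vol. 12, 1997.

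\bibitem{NV} A. Naor and J. Verstra\"ete, ``Parity check matrices and product
representations of squares,'' {\it Combinatorica}, vol. 28, pp. 163-185, 2008.

\bibitem{KSW} X. Kong, C. Shangguan and X. Wang, ``A near-quadratic lower bound
for the Brown--Erd\H{o}s--S\'os $(9,6)$-problem,'' arXiv:2611.05261, 2026.

\bibitem{MBYR} A. Mizrahi, D. Bar-Lev, E. Yaakobi and O. Rottenstreich,
``Invertible Bloom lookup tables with listing guarantees,'' {\it Proc. ACM Meas.
Anal. Comput. Syst.}, vol. 7, 2023.

\bibitem{BHL} C. Bertram-Kretzberg, T. Hofmeister and H. Lefmann, ``Sparse 0-1
matrices and forbidden hypergraphs,'' {\it Combinatorics, Probability and
Computing}, vol. 8, 1999.

\bibitem{Lef} H. Lefmann, ``Sparse parity-check matrices over finite fields,''
{\it Proc. COCOON}, 2003.

\bibitem{AK} B. Applebaum and E. Kachlon, ``Sampling graphs without forbidden
subgraphs and unbalanced expanders with negligible error,'' {\it Proc. FOCS},
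2019.

\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan, ``Unbalanced expanders and
randomness extractors from Parvaresh--Vardy codes,'' {\it J. ACM}, vol. 56, 2009.

\bibitem{FLOS} N. Fleischhacker, K. G. Larsen, M. Obremski and M. Simkin,
``Invertible Bloom lookup tables with less memory and randomness,''
{\it Proc. ESA}, 2024.

\bibitem{BKW} D. Belazzougui, G. Kucherov and S. Walzer, ``Better
space-time-robustness trade-offs for set reconciliation,'' arXiv:2404.09607, 2024.

\bibitem{KPW} J. Klausen, R. Pagh and S. Walzer, ``Stuffed IBLTs: Optimal linear
multiset sketches,'' arXiv:2609.17487, 2026.

\bibitem{WC} M. N. Wegman and J. L. Carter, ``New hash functions and their use in
authentication and set equality,'' {\it J. Comput. Syst. Sci.}, vol. 22, 1981.

\bibitem{Bukh} B. Bukh, ``Random algebraic construction of extremal graphs,''
{\it Bull. London Math. Soc.}, vol. 47, 2015.

\bibitem{KV} M. Kumar and B. L. Volk, ``A polynomial degree bound on equations
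for non-rigid matrices and small linear circuits,'' {\it Proc. ITCS}, 2021.

\bibitem{LN} R. Lidl and H. Niederreiter, {\it Finite Fields}, 2nd ed., Cambridge
University Press, 1997.

\bibitem{BR} G. R. Blakley and P. Roy, ``A H\"older type inequality for symmetric
matrices with nonnegative entries,'' {\it Proc. Amer. Math. Soc.}, vol. 16, 1965.

\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,''
{\it Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem{Shoup} V. Shoup, ``New algorithms for finding irreducible polynomials
over finite fields,'' {\it Math. Comp.}, vol. 54, 1990.

\bibitem{RU} T. Richardson and R. Urbanke, {\it Modern Coding Theory}, Cambridge
University Press, 2008.
\end{thebibliography}
\end{document}
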